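# Multi-Objective Q-Learning: Noise, Continuity and Pareto Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear scalarization (LS) is widely believed to find only the vertices of a Pareto front, and to jump between them as the preference weight changes. This belief has motivated concave reward augmentations and nonlinear scalarizations. We show that sampling noise already does the work of such an augmentation. We study tabular greedy Q-learning in a finite discounted problem, with step sizes $\eta_t=t^{-\omega}$, $0<\omega<1$, and one exploratory data stream shared by all weights. We assume that, of any two tied optimal actions, at least one has a noisy temporal-difference target. Then the frequencies of the greedy actions define stationary policies that are eventually *exactly* Pareto efficient for all weights bounded away from zero. Their values cover the *entire* front within $\tilde O(\sqrt{\eta_t})$, and they are $\tilde O(1/\sqrt{\eta_t})$-Lipschitz in the weight up to a vanishing error. Under i.i.d. sampling we also locate the instability of LS. The last vector iterate almost surely accumulates at every point of the face selected by the weight, whereas the greedy frequencies agree across seeds, uniformly over weights. For $\omega\ge1/2$, their trade-off between regret and seed variability has the best possible worst-case dependence on the sample size, up to logarithms.

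## 1 INTRODUCTION

Many reinforcement learning tasks have several conflicting objectives. The most common approach to multi-objective reinforcement learning (MORL) is to weight the objectives linearly, learn a vector-valued Q-function for each weight, and act greedily (Abels et al., 2019; Yang et al., 2019). Lu et al. (2023) showed that this loses nothing in principle: the values of stationary policies form a convex set, so every Pareto efficient value is optimal for some weight. They also gave two reasons why LS fails in practice. Greedy policies are deterministic, while most of the front needs randomization. Moreover, the weights supporting the non-vertex points form a null set, on which the optimizer is discontinuous. Their algorithm, CAPQL, addresses both problems by adding a strongly concave term to the reward, at the price of solving a different problem. Recent work avoids this bias by giving up linearity (Kubo et al., 2026).[^1]

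These arguments concern the exact solution of the scalarized problem. They leave open what the learning algorithm does, and we find that it behaves very differently. After fixing the tabular setting and our assumptions on exploration and noise, we bound the time that Q-learning spends near a tie, simultaneously for all weights. From this bound we deduce that the algorithm smooths its own dependence on the weight. Its vector estimates come close to every point of the front. So do the values of the stationary policies obtained by counting its greedy actions, and these values eventually lie exactly on the front. We then turn to random seeds, under i.i.d. sampling. The last iterate is as unstable as it could be, but counting removes the instability, at a rate that no augmentation can improve by more than logarithmic factors in the worst case. All proofs are in Appx B.

[^1]: Earlier work is discussed further in Appx A.

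## 2 MULTI-OBJECTIVE Q-LEARNING PROBLEM

Let $\mathcal S$ and $\mathcal A$ be finite, $d\ge2$, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. A pair $z=(s,a)$ produces a random reward $r\in[-1,1]^d$ with mean $R(z)$ and a next state $s'\sim P(\cdot|z)$. For a stationary, possibly stochastic, policy $\pi$, let $V^\pi_\mu$ and $Q^\pi(z)$ be the expected discounted reward vectors from the initial distribution $\mu$ and from the pair $z$. Their ranges $\mathbb V_\mu$ and $\mathbb Q(z)$ are polytopes, being affine images of occupation polytopes (Altman, 1999). A point is *Pareto efficient* (PE) if no other point of the range is at least as large in every entry. The PE points form the *Pareto front*. Unlabelled norms are maximum norms.

Let $\Delta$ be the probability simplex in $\mathbb R^d$. For a weight $w$, put
$$q^*(z;w)=\max_{y\in\mathbb Q(z)}w^\top y,\qquad v^*(s;w)=\max_a q^*(s,a;w),\qquad \operatorname{gap}(s,a;w)=v^*(s;w)-q^*(s,a;w).$$
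An action is *optimal* if its gap is zero. The *regret* of $\pi$ for $w$ is $\max_s\big(v^*(s;w)-w^\top V^\pi(s)\big)$.

Write $W_\kappa=\{w\in\Delta:\min_iw_i\ge\kappa\}$. Every PE point of a polytope maximizes a strictly positive weight (Isermann, 1974), and a polytope has finitely many faces. We may therefore fix $\mu$, and then any $\kappa>0$ so small that every PE point of $\mathbb V_\mu$ and of each $\mathbb Q(z)$ maximizes a weight in $W_{2\kappa}$.

**Greedy Q-learning with LS.** At step $k\ge1$ a pair $z_k$ is chosen, possibly depending on the whole past, and a fresh outcome $(r_k,s_k')$ is observed. Starting from $Q_1=0$, every weight uses this same sample:
$$Q_{k+1}(z_k;w)=(1-\eta_k)Q_k(z_k;w)+\eta_k\Big[r_k+\gamma Q_k\big(s'_k,b_k(s'_k;w);w\big)\Big].\tag{1}$$
The other entries are unchanged. Here $\eta_k=k^{-\omega}$ with $\omega\in(0,1)$, and $b_k(s;w)$ is the first action maximizing $q_k(s,a;w):=w^\top Q_k(s,a;w)$.

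**Definition 1 (Greedy frequency policy)** *Let $I_t=\{k:t/2<k\le t\}$. The stationary policy $\bar\pi_t(w)$ is*
$$\bar\pi_t(a|s;w)=\frac{\#\{k\in I_t:b_k(s;w)=a\}}{|I_t|}.$$

The counts have no effect on the update (1). We make two assumptions throughout. Let $\mathcal F_k$ be the history up to and including the choice of $z_k$.

**Assumption 1 (Exploration)** *There are $L$ and $p_0>0$ such that, given $\mathcal F_k$, each pair occurs among $z_{k+1},\dots,z_{k+L}$ with probability at least $p_0$.*

This includes a single trajectory of a communicating MDP under any adaptive behaviour whose action probabilities are bounded below. We speak of *i.i.d. sampling* when each $z_k$ is drawn, independently of the past, from a fixed distribution $\nu$ with full support.

**Assumption 2 (Noise at ties)** *Let $\sigma^2(z;w)$ be the variance of $w^\top r+\gamma v^*(s';w)$ at $z$. If $w\in\Delta$ and $a\ne b$ are both optimal at $s$, then $\sigma^2(s,a;w)+\sigma^2(s,b;w)>0$.*

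By continuity and compactness, there is then $c_0>0$ such that, for all $w\in\Delta$, all $s$ and all $a\neq b$,
$$\max\{\operatorname{gap}(s,a;w),\ \operatorname{gap}(s,b;w),\ \sigma^2(s,a;w),\ \sigma^2(s,b;w)\}\ge c_0.\tag{2}$$

**Remark 1** Random transitions alone can supply the noise. In the running example of Lu et al. (2023), ties occur at $w=(\frac12,\frac12)$ and $w=(\frac16,\frac56)$, and at both weights the two equally likely next states have different values. In any finite MDP, the assumption can be enforced by adding $\zeta\mathbf 1$ to each observed reward, where $\zeta$ is a small, bounded, independent, centered and nonconstant variable. This changes no policy's value.

**Conventions.** We write $X\lesssim Y$ for $X\le C(\log t)^CY$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(t^{-B})$ for every $B$. Such events almost surely hold for all large $t$. Unless stated otherwise, constants and thresholds on $t$ depend only on $|\mathcal S|,|\mathcal A|,d,\gamma,\omega,L,p_0,c_0$.

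## 3 FINE-GRAINED BEHAVIOUR OF THE GREEDY ACTION

The following example shows the mechanism, and we return to it in Sec 5.

**Example 1** *There is one state and there are two actions. Their rewards are $(Y,0)$ and $(0,Y')$, where $Y$ and $Y'$ are Bernoulli with means $\frac12+\theta$ and $\frac12$, and $|\theta|\le\frac14$. The Pareto front is a segment. The exact LS solution is an endpoint for every weight but one.*

Near the exceptional weight, the difference between the two scalar estimates wanders over a band of width about $\sqrt{\eta_t}$. Moving the weight by $\delta$ shifts this whole path by $O(\delta)$. The greedy action therefore changes only at steps when the path is within $O(\delta)$ of zero, and a diffusing path should spend a fraction of about $\delta/\sqrt{\eta_t}$ of its time there.

In a general MDP the errors are coupled through the maximum, and the sampling may react to them. Nevertheless, the same estimate holds for all weights at once. Call step $k$ *$\delta$-ambiguous for $w$* if, at some state $s$, two distinct actions are within $\delta$ of $\max_aq_k(s,a;w)$.

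**Proposition 1** *W.o.p., for all $w\in\Delta$ and all $\delta\ge\eta_t$, the fraction of steps in $I_t$ that are $\delta$-ambiguous for $w$ is $\lesssim\delta/\sqrt{\eta_t}$.*

The proof applies a smoothed absolute value to the difference of two estimates. Each noisy step near zero increases this function through its curvature. The total increase is small because scalar Q-learning is accurate, so there can be few such steps.

## 4 CONTINUITY AND PARETO COVERAGE

### 4.1 CONTINUITY IN THE PREFERENCE WEIGHT

Two nearby weights can choose different actions only at ambiguous steps. This gives our first main result.

**Theorem 1** *W.o.p., for all $w,u\in\Delta$,*
$$\|\bar\pi_t(w)-\bar\pi_t(u)\|+\|Q_t(\cdot\,;w)-Q_t(\cdot\,;u)\|\ \lesssim\ \frac{\|w-u\|_1}{\sqrt{\eta_t}}+\sqrt{\eta_t}.$$

The exact solution has jumps of constant size, but all jumps of the learned solution vanish. The slope is that of a softmax at temperature $\sqrt{\eta_t}$, although (1) contains only a hard maximum.

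**Remark 2** Assumption 2 cannot be dropped. Replace $Y$ and $Y'$ in Ex 1 by the constant $1$. By Lemma 2 in Appx B, w.o.p. the scalar errors on $I_t$ are then at most $\eta_t/2$. The weights $(\frac12\pm\eta_t,\frac12\mp\eta_t)$ thus give opposite deterministic policies.

### 4.2 LS RECOVERS THE WHOLE FRONT

Averaging actions state by state does not average values, so coverage does not follow from convexity. We obtain it from Theorem 1 by a fixed-point argument on the weights.

**Theorem 2** *W.o.p., the following hold.*

*(a) For every $w\in\Delta$, the regret of $\bar\pi_t(w)$ for $w$ is $\lesssim\sqrt{\eta_t}$.*

*(b) If $t$ exceeds a threshold that also depends on the MDP and on $\kappa$, then for every $w\in W_\kappa$ the value of $\bar\pi_t(w)$ is exactly PE, from every initial distribution.*

*(c) Let $\mathcal N\subset W_\kappa$ be any finite $\eta_t$-net of $W_\kappa$ in the $\ell_1$ norm. For every PE point $v$ of $\mathbb V_\mu$, some $w\in\mathcal N$ satisfies*
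$$\big\|V_\mu^{\bar\pi_t(w)}-v\big\|\lesssim\sqrt{\eta_t}/\kappa .$$
*Likewise, every PE point of $\mathbb Q(z)$ is within distance $\lesssim\sqrt{\eta_t}/\kappa$ of $Q_t(z;w)$ for some $w\in\mathcal N$.*

Thus, almost surely, $\{V^{\bar\pi_t(w)}_\mu:w\in W_\kappa\}$ is eventually a subset of the original Pareto front, and it converges to the whole front in Hausdorff distance.

**The exceptional weights need not be found.** The net in (c) is arbitrary and may miss every weight at which a tie occurs. Stochasticity comes from the changes of the greedy action, and tolerance to errors in the weight comes from the width of the noise band. There is also no loss of efficiency. An entropy-augmented policy gives positive probability to every action, including those that are suboptimal for all weights. The greedy frequencies eventually give these actions probability zero.

## 5 STABILITY ACROSS RANDOM SEEDS

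### 5.1 THE LAST ITERATE SWEEPS THE FACE

The scalar estimate $w^\top Q_t$ always converges. The vector estimate need not, even though the step sizes decrease to zero.

**Theorem 3** *Assume i.i.d. sampling and fix $w\in\Delta$. Almost surely, for every $z$, the set of accumulation points of $Q_t(z;w)$ is exactly the face*
$$\{y\in\mathbb Q(z):w^\top y=q^*(z;w)\}.$$

Lu et al. (2023) anticipated that LS would return an arbitrary solution at such a weight. Theorem 3 shows that a single run approaches every solution, infinitely often. In particular, $Q_t(z;w)$ converges if and only if the face is a single point.

### 5.2 THE FREQUENCIES ARE REPRODUCIBLE

The algorithm forgets its past in about $1/\eta_t$ steps. The window $I_t$ therefore contains about $t\eta_t$ nearly independent stretches, over which the fluctuations average out.

**Theorem 4** *Assume i.i.d. sampling, and let $\bar\pi_t$ and $\bar\pi_t'$ come from two independent runs. W.o.p.,*
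$$\sup_{w\in\Delta}\|\bar\pi_t(w)-\bar\pi'_t(w)\|\lesssim\sqrt{\eta_t}+\frac1{\sqrt{t\eta_t}}.$$

**The relationship between regret and stability.** Lu et al. (2023, Rmk 5) observed that a stronger augmentation improves stability but harms performance. Here the step size plays that role. For $\omega\in[\frac12,1)$, the regret is $\lesssim t^{-\omega/2}$ and the variability across seeds is $\lesssim t^{-(1-\omega)/2}$. Their product is $\lesssim t^{-1/2}$, uniformly over the family in Ex 1, where one can take $c_0=3/64$. No algorithm has a better product, up to logarithms.

**Theorem 5** *In Ex 1, let $w=(\frac12,\frac12)$ and sample the actions uniformly. Suppose an algorithm uses $t$ samples and returns a stationary policy whose expected regret is at most $\varepsilon\in(0,H/32]$ for every $\theta$. Then, for some $\theta$, the probability it assigns to the first action has standard deviation at least $H/(80\,\varepsilon\sqrt t)$.*

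## 6 DISCUSSION

Concave augmentation was introduced to make LS stochastic, continuous, able to cover the front, and stable across seeds. In the tabular setting, with noise at ties, counting the greedy actions of Q-learning achieves the first three goals asymptotically. Under i.i.d. sampling it achieves the fourth as well. The resulting policies lie on the front of the original problem. The familiar picture in which LS finds only vertices arises from letting $t\to\infty$ before varying the weight.

Our results have limits. The constants depend on the size of the MDP, the optimality in Theorem 5 concerns only the dependence on $t$, and a net of weights has size exponential in $d$. We prove nothing about neural function approximation, where an explicit augmentation may still make the target easier to fit.

## A RELATED WORK

Non-vertex Pareto points have been reached by choosing a deterministic policy at random at the start of an episode (Vamplew et al., 2009), by augmenting the reward (Lu et al., 2023), and by smooth Tchebycheff scalarization (Kubo et al., 2026). The first method is not stationary and the second alters the front. The third comes with continuity and coverage guarantees for exact tabular optimization. The convergence theory for envelope Q-learning (Yang et al., 2019) uses a pseudometric that sees only scalarized values, so it does not detect the behaviour in Theorem 3. We know of no earlier continuity or coverage theorem for the iterates of (1).

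It is classical that random perturbations smooth a maximizer (Harsanyi, 1973; Hofbauer & Sandholm, 2002; Berthet et al., 2020). In that literature one takes an expectation over an external perturbation with a density. Our perturbation is the algorithm's own error. It is dependent, may be discrete, and is controlled along a single run. Schaul et al. (2022) observed empirically that greedy policies change rapidly in deep Q-learning and that this provides exploration. Zhang et al. (2024) showed that ties can give scalar Q-learning a bias of order $\sqrt\eta$.

Several of our tools are borrowed. Lemma 1 is the support-function view behind convex hull value iteration (Barrett & Narayanan, 2008). Lemmas 2 and 3 are standard in kind (Even-Dar & Mansour, 2003; Qu & Wierman, 2020). Lemma 4 adapts the proof of Tanaka's formula for local time. Fixed points over welfare weights go back to Negishi (1960). The moment bound in the proof of Theorem 3 follows the smooth-norm method of Chen et al. (2020). Theorem 5 is a Cramér–Rao version of the coin lower bound of Impagliazzo et al. (2022).

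## B PROOFS

Throughout, $t$ is large and
$$\eta=\eta_t,\qquad \ell=\lceil\log^2t\rceil,\qquad m=\ell\,\lceil(\log^2t)/\eta\rceil .$$
Thus $1/\eta\le m\lesssim1/\eta$ and $m=o(t)$. For $t/8\le k\le t$ we have $\eta\le\eta_k\le8\eta$. Let $\mathcal C$ be the event that every pair occurs in every $\ell$ consecutive steps of $[t/8,t]$. A given pair misses a given window with probability at most $(1-p_0)^{\lfloor\ell/L\rfloor}$, so $\mathcal C$ holds w.o.p.

In Lemmas 1 and 3 we allow all weights with $\|w\|_1\le1$. By induction, $\|Q_k\|\le H$. Suppressing $w$, put $x_k=q_k-q^*$ and $v_k(s)=\max_aq_k(s,a)$. Then (1) gives
$$x_{k+1}(z_k)-x_k(z_k)=\eta_k(\xi_k+\rho_k),\tag{3}$$
where
$$\xi_k=w^\top r_k+\gamma v^*(s_k')-q^*(z_k),\qquad \rho_k=\gamma\big(v_k(s_k')-v^*(s_k')\big)-x_k(z_k).$$
Given $\mathcal F_k$, the variable $\xi_k$ has mean zero and variance $\sigma^2(z_k;w)$. Also $|\xi_k|\le2H$, $|\xi_k+\rho_k|\le2H$ and $|\rho_k|\le2\|x_k\|$.

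**Lemma 1** *For all $k,z,w,u$, we have $u^\top Q_k(z;w)\le q_k(z;u)$. Both $q_k(z;\cdot)$ and $q^*(z;\cdot)$ are $H$-Lipschitz in the $\ell_1$ norm.*

*Proof:* The inequality holds for $k=1$. If it holds for $k$, then $u^\top Q_k(s',b;w)\le\max_aq_k(s',a;u)$ for every $b$, and (1) gives it for $k+1$. Consequently
$$q_k(z;w)-q_k(z;u)\le(w-u)^\top Q_k(z;w)\le H\|w-u\|_1.$$
The claim for $q^*$ follows from its definition. ∎

**Lemma 2** *Suppose $\mathcal C$ holds and the steps $j,\dots,j+m-1$ lie in $[t/8,t]$. Let $y_k(z)\ge0$ satisfy $\|y_j\|\le2H$, $y_{k+1}(z)\le y_k(z)$ for $z\ne z_k$, and*
$$y_{k+1}(z_k)\le(1-\eta_k)y_k(z_k)+\eta_k(\gamma\|y_k\|+e)+f_k,$$
*with $e,f_k\ge0$. Then $\|y_{j+m}\|\le He+\sum_{k=j}^{j+m-1}f_k+\eta/2$.*

*Proof:* The arrays $\big(y_k-\sum_{j\le i<k}f_i\big)^+$ satisfy the hypotheses with $f=0$, so we may assume $f=0$. Suppose all entries are at most $He+D$, with $D\ge0$. Since $\gamma He+e=He$, an updated entry is at most
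$$(1-\eta_k)(He+D)+\eta_k(He+\gamma D)\le He+(1-\eta/H)D.$$
After $\ell$ steps every entry has been updated and satisfies this bound. Repeating $m/\ell$ times leaves an excess of at most $2H\exp(-(\log^2t)/H)\le\eta/2$. ∎

**Lemma 3** *There is a deterministic $\varepsilon_t\lesssim\sqrt\eta$ such that, w.o.p., $\|x_n\|\le\varepsilon_t$ for all $\|w\|_1\le1$ and all $t/4\le n\le t+1$.*

*Proof:* Fix $w$ and $n$. Set $j=n-m$ and $M_k(z)=\sum_{j\le i<k}\eta_i\xi_i\mathbb 1\{z_i=z\}$. By Azuma's inequality, w.o.p.
$$\max_{j\le k\le n}\|M_k\|\le\beta:=16H\eta\sqrt m\,\log t\lesssim\sqrt\eta .$$
By (3), at the entry $z_k$,
$$x_{k+1}-M_{k+1}=(1-\eta_k)(x_k-M_k)+\eta_k\big[\gamma(v_k-v^*)(s_k')-M_k\big].$$
Hence Lemma 2 applies to $y_k=|x_k-M_k|$ with $e=2\beta$ and $f=0$. It gives $\|x_n\|\le(2H+1)\beta+\eta/2$. Take a union bound over $n$ and over a $(1/t)$-net of weights of polynomial size. Lemma 1 extends the bound to all weights. ∎

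**Lemma 4 (Full version of Proposition 1)** *W.o.p., for all $w\in\Delta$, all $\delta\ge\eta$ and all intervals $J\subset I_t$ of $m$ steps, the number of steps in $J$ that are $\delta$-ambiguous for $w$ is $\lesssim\delta\eta^{-3/2}$.*

*Proof:* We work on $\mathcal C$ and on the event of Lemma 3. Azuma's inequality is always applied without conditioning on these events.

First fix $w$, $J$, $\delta\in[\eta,6\sqrt\eta]$, a state $s$ and actions $a\ne b$. We count the steps at which both actions are within $\delta$ of the maximum. If there is such a step, both true gaps are at most $\delta+2\varepsilon_t<c_0$. By (2), we may therefore assume that $\sigma^2:=\sigma^2(s,a;w)\ge c_0$.

Let $g_k=q_k(s,a)-q_k(s,b)$ and $\iota_k=\mathbb 1\{z_k=(s,a)\}-\mathbb 1\{z_k=(s,b)\}$. Since $\eta_k\le2\eta$ on $I_t$,
$$g_{k+1}-g_k=\iota_k\eta_k(\xi_k+\rho_k),\qquad |g_{k+1}-g_k|\le4H\eta .$$
Put $\delta'=\delta+4H\eta\ell$ and $\Lambda=\delta'+4H\eta$, so that $\Lambda\lesssim\delta$. Define the $\mathcal F_k$-measurable indicator
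$$\chi_k=\mathbb 1\{z_k=(s,a),\ |g_k|\le\delta'\}.$$

Let $\Phi(x)=x^2/(2\Lambda)$ for $|x|\le\Lambda$, and $\Phi(x)=|x|-\Lambda/2$ otherwise. This function is convex and $|\Phi'|\le1$. When $\chi_k=1$, both $g_k$ and $g_{k+1}$ lie in its quadratic part. Therefore, at every step,
$$\frac{\chi_k(g_{k+1}-g_k)^2}{2\Lambda}\le\Phi(g_{k+1})-\Phi(g_k)-\Phi'(g_k)\iota_k\eta_k\xi_k-\Phi'(g_k)\iota_k\eta_k\rho_k.\tag{4}$$

Sum (4) over $J$ and bound the three contributions on the right.

- The differences of $\Phi$ telescope to at most $4\varepsilon_t$, because $g_k$ stays within $2\varepsilon_t$ of a constant.
- The terms with $\xi_k$ form a martingale, which w.o.p. has size $\lesssim\eta\sqrt m$.
- The terms with $\rho_k$ have total size at most $4m\eta\varepsilon_t$.

Each is $\lesssim\sqrt\eta$. Hence $\sum_J\chi_k(\xi_k+\rho_k)^2\lesssim\delta\eta^{-3/2}$. Since $\xi_k^2\le2(\xi_k+\rho_k)^2+2\rho_k^2$ and $\sum_J\rho_k^2\le4m\varepsilon_t^2\lesssim1$, we get
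$$\sum_J\chi_k\xi_k^2\lesssim\delta\eta^{-3/2}.$$
Azuma's inequality also gives, w.o.p.,
$$\Big|\sum_J\chi_k(\xi_k^2-\sigma^2)\Big|\lesssim\sqrt m\lesssim\eta^{-1/2}\le\delta\eta^{-3/2}.$$
As $\sigma^2\ge c_0$, it follows that $\sum_J\chi_k\lesssim\delta\eta^{-3/2}$.

Now suppose $|g_k|\le\delta$ and $k$ is not among the last $\ell$ steps of $J$. The pair $(s,a)$ occurs at some $k'\in[k,k+\ell)$, and $|g_{k'}|\le\delta'$, so $\chi_{k'}=1$. Thus
$$\#\{k\in J:|g_k|\le\delta\}\le\ell\Big(1+\sum_J\chi_k\Big)\lesssim\delta\eta^{-3/2}.$$

Take a union bound over $s,a,b,J$, over $\delta=2^i\eta\le6\sqrt\eta$, and over an $(\eta/H)$-net of $\Delta$. There are polynomially many choices. By Lemma 1, a step that is $\delta$-ambiguous for $w$ is $3\delta$-ambiguous for the nearest net point. This proves the lemma for $\delta\le\sqrt\eta$. For larger $\delta$ it follows from $m\lesssim1/\eta$. ∎

Proposition 1 follows by covering $I_t$ with at most $2|I_t|/m$ such intervals and using $m\ge1/\eta$.

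**Proof of Theorem 1.** Let $\delta=2H\|w-u\|_1+\eta$. By Lemma 1, if $b_k(s;w)\ne b_k(s;u)$ for some $s$, then step $k$ is $\delta$-ambiguous for $w$. Proposition 1 now gives the bound for $\bar\pi_t$.

For the vector estimates, set $y_k(z)=\|Q_k(z;w)-Q_k(z;u)\|$. The rewards cancel in (1). So Lemma 2 applies with $j=t-m$ and $e=0$, where $f_k=2H\eta_k$ at $\delta$-ambiguous steps and $f_k=0$ otherwise. By Lemma 4,
$$\|y_t\|\lesssim\eta\cdot\delta\eta^{-3/2}+\eta\lesssim\delta/\sqrt\eta.\qquad∎$$

**Lemma 5** *Let $G:W_\kappa\to\mathbb R^d$ satisfy $\|G(w)-G(u)\|\le\varepsilon$ whenever $\|w-u\|_1\le2\eta$. Suppose $v\in\mathbb R^d$ and $w^*\in W_{2\kappa}$ satisfy, for all $w\in W_\kappa$,*
$$w^\top G(w)\ge w^\top v-\varepsilon,\qquad w^{*\top}G(w)\le w^{*\top}v+\varepsilon.\tag{5}$$
*Then every finite $\eta$-net $\mathcal N\subset W_\kappa$ contains a point $u$ with $\|G(u)-v\|\le5\varepsilon/\kappa$.*

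*Proof:* Let $\tilde G(w)$ be the average of $G(u)$ over $u\in\mathcal N$, with coefficients proportional to $(2\eta-\|w-u\|_1)^+$. This map is continuous and within $\varepsilon$ of $G$. By Brouwer's theorem, the map sending $w$ to the Euclidean projection of $w+v-\tilde G(w)$ onto $W_\kappa$ has a fixed point $w$. The projection inequality and (5) give
$$w'^\top\big(v-\tilde G(w)\big)\le w^\top\big(v-\tilde G(w)\big)\le2\varepsilon\qquad\text{for all }w'\in W_\kappa .$$
Choose $u\in\mathcal N$ within $\eta$ of $w$, and put $y=v-G(u)$. Then $w'^\top y\le4\varepsilon$ for all $w'\in W_\kappa$, while $w^{*\top}y\ge-\varepsilon$.

Taking $w'=(w^*+\mathbf e_i)/2\in W_\kappa$ gives $y_i\le9\varepsilon$ for each $i$. Hence $w_i^*y_i\ge-10\varepsilon$, and so $y_i\ge-5\varepsilon/\kappa$. Finally, $9\le5/\kappa$ because $\kappa\le1/4$. ∎

**Proof of Theorem 2.** (a) By Lemma 3, every action used by $\bar\pi_t(w)$ has gap at most $2\varepsilon_t$. The regret from any state is the expected discounted sum of gaps, so it is at most $2H\varepsilon_t$.

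(b) For a nonempty set $E$ of pairs, let $\Gamma(E)=\min_{u\in W_\kappa}\max_{z\in E}\operatorname{gap}(z;u)$. There are finitely many sets $E$, so eventually $2\varepsilon_t$ is smaller than every positive value of $\Gamma$. The support $E$ of $\bar\pi_t(w)$ has $\Gamma(E)\le2\varepsilon_t$, and thus $\Gamma(E)=0$. All its actions are therefore optimal for a single $u\in W_\kappa$. The policy maximizes $u^\top V$ from every state, and $u$ is strictly positive, so its value is PE.

(c) Let $w^*\in W_{2\kappa}$ be maximized by $v$. Apply Lemma 5 to $G(w)=V_\mu^{\bar\pi_t(w)}$, with $\varepsilon\lesssim\sqrt\eta$. The continuity hypothesis follows from Theorem 1 and the standard bound
$$\|V^\pi_\mu-V^{\pi'}_\mu\|\le H^2\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1.$$
The first inequality in (5) follows from (a). The second holds because $G(w)\in\mathbb V_\mu$.

For $G(w)=Q_t(z;w)$ and a PE point $v$ of $\mathbb Q(z)$, continuity is again Theorem 1. Lemmas 1 and 3 give (5):
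$$w^\top G(w)\ge q^*(z;w)-\varepsilon_t\ge w^\top v-\varepsilon_t,\qquad w^{*\top}G(w)\le q_t(z;w^*)\le w^{*\top}v+\varepsilon_t.\qquad∎$$

**Proof of Theorem 3.** In this proof, $O(\cdot)$ hides constants that depend only on the MDP, $\nu$ and $\omega$.

By Lemmas 1 and 3, almost surely every accumulation point $y$ of $Q_t(z;w)$ satisfies $u^\top y\le q^*(z;u)$ for all $\|u\|_1\le1$, with equality at $u=w$. Since $\mathbb Q(z)$ is compact and convex, $y$ lies in the stated face.

Conversely, each point of the face equals $Q^\pi(z)$ for a stationary policy $\pi$ that uses only optimal actions. Indeed, a policy attaining it has zero gaps at the states it reaches, and it may be changed elsewhere. Sets of accumulation points are closed, so by separability it suffices to fix such a $\pi$ and prove that $\liminf_t\|Q_t-Q^\pi\|=0$ almost surely.

*Step 1: $\mathbb E\|x_k\|^2=O(\eta_k)$.* Let $c=\min_z\nu(z)/H$. Given the first $k-1$ samples, the mean of $x_{k+1}$ is $(1-\eta_k)x_k+\eta_kF(x_k)$, where
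$$F(x_k)(z)=(1-\nu(z))x_k(z)+\nu(z)\gamma\sum_{s'}P(s'|z)(v_k-v^*)(s').$$
Hence $\|F(x_k)\|\le(1-c)\|x_k\|$. Choose $p\ge2$ such that $\lambda:=|\mathcal S\times\mathcal A|^{1/p}(1-c)<1$. The smoothness inequality $\mathbb E\|y+\zeta\|_p^2\le\|y\|_p^2+(p-1)\mathbb E\|\zeta\|_p^2$, valid for centered $\zeta$, yields
$$\mathbb E\|x_{k+1}\|_p^2\le\big(1-(1-\lambda)\eta_k\big)\mathbb E\|x_k\|_p^2+O(\eta_k^2).$$
As $\eta_k-\eta_{k+1}=o(\eta_k^2)$, the claim follows by induction.

*Step 2: the noise can dictate the greedy actions.* Fix $h\in(0,1/10]$ and $K>0$, and let $T=h\lceil h^{-2}\rceil$. Write $\pi=\sum_i\lambda_i\pi^i$ as a statewise convex combination, with positive coefficients, of deterministic policies that use only optimal actions. Divide $[0,T]$ into *cycles* of length $h$, and each cycle into *pieces* of lengths $\lambda_ih$. Number all pieces consecutively, and let $\pi^{(j)}$ be the policy belonging to piece $j$.

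Define $\phi_j(s,a)=0$ if $\sigma^2(s,a;w)=0$. Otherwise let $\phi_j(s,a)$ be $1$ if $a=\pi^{(j)}(s)$, and $-1$ if not. By Assumption 2,
$$\phi_j\big(s,\pi^{(j)}(s)\big)-\phi_j(s,b)\ge1\qquad\text{for every optimal }b\ne\pi^{(j)}(s).\tag{6}$$
Set $B_0=0$ and $B_j=B_{j-1}+8e^{2T}(K+1+2TB_{j-1})$. Let $\psi$ be the continuous path that starts at zero, moves linearly to $B_j\phi_j$ during the first fraction $h$ of piece $j$, and stays there for the rest of that piece.

For a starting step $t$, let $\tau_k=\sum_{i=t}^{k-1}\eta_i$. The *window* consists of the steps $k\ge t$ with $\tau_k\le T$. It has $o(t)$ steps, so $\eta_k/\eta_t\to1$ uniformly on it. Define
$$X_k=\frac{x_k}{\sqrt{\eta_t}},\qquad Z_k=\frac1{\sqrt{\eta_t}}\sum_{i=t}^{k-1}\eta_i\xi_i\mathbf e_{z_i}.$$
Let $E_t$ be the event that $\|Z_k-\psi(\tau_k)\|\le1$ throughout the window. It is independent of the samples before step $t$.

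The vectors $\xi_i\mathbf e_{z_i}$ are i.i.d., bounded and centered. By the functional central limit theorem, $Z$, indexed by $\tau$, converges to a Brownian motion with independent coordinates of variances $\nu(z)\sigma^2(z;w)$. The path $\psi$ vanishes in the degenerate coordinates, so it lies in the support of this process. Hence $\liminf_t\Pr(E_t)>0$.

Suppose that $\|X_t\|\le K$ and that $E_t$ occurs. By (3), $U_k=\|X_k-\psi(\tau_k)\|$ satisfies
$$U_k\le K+1+2\sum_{i=t}^{k-1}\eta_i\big(U_i+\|\psi(\tau_i)\|\big).$$
For $\tau_k$ in piece $j$, Gronwall's inequality gives
$$\begin{aligned}U_k&\le(K+1)e^{2\tau_k}+2\sum_{i=t}^{k-1}\eta_i\|\psi(\tau_i)\|e^{2(\tau_k-\tau_i)}\\&\le e^{2T}(K+1+2TB_{j-1})+2he^{2h}B_j\ \le\ \tfrac38B_j.\end{aligned}$$
By (6), after the first fraction $h$ of piece $j$, the action $\pi^{(j)}(s)$ strictly beats every other optimal action at each state $s$. For large $t$ it also beats the suboptimal actions, since $\|x_k\|\le2B_j\sqrt{\eta_t}\to0$. The greedy policy is then $\pi^{(j)}$.

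*Step 3: the vector estimate follows.* Let $\mathcal T^\pi$ be the vector Bellman evaluation operator, which is affine in $\pi$, and let $D_\nu=\operatorname{diag}(\nu)$. Then $Q_{k+1}-Q_k$ equals $\eta_kD_\nu(\mathcal T^{b_k}Q_k-Q_k)$ plus a martingale difference of size $O(\eta_k)$. By Azuma's inequality and the Borel–Cantelli lemma, the martingale sums over all subintervals of the window almost surely tend to zero uniformly as $t\to\infty$.

Within a cycle, $Q_k$ changes by $O(h)$. In the situation of Step 2, the $\eta_k$-weighted average of the greedy policies over a cycle is within $O(h)$ of $\pi$ for large $t$. Thus one cycle maps $Q$ to
$$Q+hD_\nu(\mathcal T^\pi Q-Q)+O(h^2).$$
Without the error term, this map contracts towards $Q^\pi$ by the factor $1-ch$. After $\lceil h^{-2}\rceil$ cycles, the distance from $Q^\pi$ is therefore $O(h)$.

*Step 4: this happens infinitely often.* Choose starting steps $t_1<t_2<\cdots$ with disjoint windows. By Step 1, Markov's inequality and Fatou's lemma, $\|x_{t_n}\|\le K\sqrt{\eta_{t_n}}$ holds infinitely often with probability $1-O(K^{-2})$. On that event, Lévy's conditional Borel–Cantelli lemma shows that it almost surely holds together with $E_{t_n}$ infinitely often. Hence $\liminf_t\|Q_t-Q^\pi\|=O(h)$ with probability $1-O(K^{-2})$. Let $K\to\infty$ and then $h\to0$. ∎

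**Proof of Theorem 4.** For $k\in I_t$, let $\hat q_k$ be the scalar iterate at step $k$ obtained by restarting from zero at step $k-m$, with the same samples and step sizes. Let $\hat b_k$ be its greedy policy, and let $\hat\pi_t(w)$ be the frequencies of these policies over $I_t$.

On $\mathcal C$, Lemma 2 gives $\|\hat q_k-q_k\|\le\eta/2$. So $\hat b_k\ne b_k$ only at $\eta$-ambiguous steps. By Proposition 1, w.o.p.
$$\sup_{w\in\Delta}\|\hat\pi_t(w)-\bar\pi_t(w)\|\lesssim\sqrt\eta .$$

For fixed $w$, the policy $\hat b_k$ depends only on samples $k-m,\dots,k-1$. These policies are therefore independent within each residue class of $k$ modulo $m$. Each class has at least $\lfloor|I_t|/m\rfloor$ members in $I_t$. Hoeffding's inequality and a union bound over the classes give, w.o.p.,
$$\|\hat\pi_t(w)-\mathbb E\hat\pi_t(w)\|\lesssim\sqrt{m/t}\lesssim(t\eta)^{-1/2}.$$
The expectation is the same for both runs. Take a union bound over an $\eta$-net of $\Delta$ of polynomial size, and extend to all weights by Theorem 1. ∎

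**Proof of Theorem 5.** Let $\hat p$ be the probability that the returned policy assigns to the first action. Its regret is $H\theta(1-\hat p)/2$ for $\theta>0$, and $H|\theta|\hat p/2$ for $\theta<0$. Put $\theta_0=8\varepsilon/H\le1/4$. The regret bound gives $\mathbb E_{\theta_0}\hat p\ge3/4$ and $\mathbb E_{-\theta_0}\hat p\le1/4$. The function $\theta\mapsto\mathbb E_\theta\hat p$ is a polynomial, so its derivative is at least $1/(4\theta_0)$ at some $\theta\in[-\theta_0,\theta_0]$.

This derivative is the covariance of $\hat p$ with the score of the data. Each sample has Fisher information at most $1/(\frac14-\theta^2)\le16/3$. By the Cauchy–Schwarz inequality,
$$\frac H{32\varepsilon}\le\operatorname{sd}_\theta(\hat p)\sqrt{16t/3},$$
which implies $\operatorname{sd}_\theta(\hat p)\ge H/(80\,\varepsilon\sqrt t)$. ∎
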